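\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{col}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Elementary proof of the adjustment equation for second-order empirical Bayes confidence intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Empirical Bayes confidence intervals for small area means typically have a coverage error of order $m^{-1}$, where $m$ is the number of areas. Hirose (2016) found the equation that the adjustment factor of the residual likelihood and the measure of uncertainty must satisfy for this error to fall to $O(m^{-3/2})$. That proof adapts a coverage expansion from one paper and quotes a bias expansion from another. This study gives a short proof that needs neither. We write the likelihood equation as a weighted mean of independent variables. The maximum of one random walk then locates the global maximizer and bounds the remainder in its expansion, while the bias and variance terms follow from the fact that the weights sum to one. The proof covers unequal sampling variances, covariates and general adjustment factors, and it shows that the equation is both necessary and sufficient.
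\end{abstract}

\section{Introduction}

A survey designed for a whole population seldom has enough observations in each small area, so inference on area means usually rests on a model that links the areas. In the model of Fay and Herriot (1979), for $i=1,\ldots,m$,
\begin{align*}
\text{Level 1: }& y_i\mid\theta_i\stackrel{ind.}{\sim}N(\theta_i,D_i);\\
\text{Level 2: }& \theta_i\stackrel{ind.}{\sim}N(x_i^\top\beta,A).
\end{align*}
The sampling variances $D_i$ and the $m\times p$ matrix $X=(x_1,\ldots,x_m)^\top$ are known, whereas $\beta$ and $A$ are not. Probabilities refer to the joint law of $y$ and $\theta$.

We reserve $A$ for the true variance and write $a$ for a trial value. Primes denote derivatives in $a$. Put $D=\diag(D_1,\ldots,D_m)$, $V_a=aI+D$ and
$$P_a=V_a^{-1}-V_a^{-1}X(X^\top V_a^{-1}X)^{-1}X^\top V_a^{-1}.$$
The best linear unbiased predictor (BLUP) of $\theta_i$ and the residual likelihood are
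$$\hat\theta_i(a)=y_i-D_i(P_ay)_i,\qquad
L_{RE}(a)=|X^\top V_a^{-1}X|^{-1/2}|V_a|^{-1/2}\exp(-y^\top P_ay/2).$$
The three usual components of the mean squared error are
$$g_{1i}(a)=\frac{aD_i}{a+D_i},\qquad
g_{2i}(a)=\frac{D_i^2\,x_i^\top(X^\top V_a^{-1}X)^{-1}x_i}{(a+D_i)^2},\qquad
g_{3i}(a)=\frac{2D_i^2}{(a+D_i)^3\tr V_a^{-2}}.$$

Given an adjustment factor $\tilde L=e^{\tilde l}$, let $\hat A$ maximize $\tilde L(a)L_{RE}(a)$ over a nonrandom set $\mathcal A\subset[0,\infty)$, normally $(0,\infty)$. As usual, $\hat A$ is chosen to be invariant under $y\mapsto y+Xb$. We study the intervals
\begin{equation}\label{class}
I_i^*:\ \hat\theta_i(\hat A)\pm z\,s_i(\hat A),\qquad
s_i^2(a)=g_{1i}(a)+g_{2i}(a)+c^*(a)g_{3i}(a),
\end{equation}
where $\Phi(z)=1-\alpha/2$, and $\Phi$ and $\phi$ are the standard normal distribution function and density. The functions $\tilde l$ and $c^*$ may depend on $i$, $m$ and $z$. If the maximum is not attained or $s_i^2(\hat A)<0$, the interval may be defined arbitrarily.

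The plug-in interval of Cox (1975) has a coverage error of order $m^{-1}$. Datta et al.\ (2002) and Diao et al.\ (2014) removed the leading error by analytic calibration, and Chatterjee et al.\ (2008) did so by the bootstrap. Yoshimori and Lahiri (2014a) kept $s_i^2=g_{1i}$ and removed it through the choice of $\tilde L$. Theorem 1 of Hirose (2016) gives the relation between $\tilde L$ and $c^*$ that achieves this in the whole class (\ref{class}), and it leads to a factor common to all areas. Sen et al.\ (2025) quote the underlying expansion in their study of matching priors.

The printed proof of Hirose's theorem is brief because its work is done elsewhere. The coverage expansion is obtained by analogy with Theorem 1 of Diao et al.\ (2014), and the bias of $g_{1i}(\hat A)$ comes from Theorem 1 of Yoshimori and Lahiri (2014b). The customary route to such results is a general stochastic expansion for roots of likelihood equations, supported by moment bounds on higher derivatives of the likelihood and followed by trace calculations; see Datta and Lahiri (2000) and Das et al.\ (2004). Our proof replaces that route as follows.

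\medskip\noindent{\bf Simplifications}
\begin{description}
\item[(i)] One summation by parts bounds the random part of the likelihood equation and its derivatives for all $a\ge0$ at once. No general expansion theorem or separate consistency theorem is needed.
\item[(ii)] The variance and bias terms of $\hat A$ come from an identity $\sum_j\pi_j(a)=1$ and its derivative. No expected third derivative or covariance of matrix quadratic forms is computed.
\item[(iii)] The sum $g_{1i}+g_{2i}$ is treated as one function, and the estimator of $\beta$ is never expanded.
\item[(iv)] The exceptional event is discarded from a probability, so no moment of $\hat A$ on that event is needed.
\end{description}
Beyond calculus, linear algebra and elementary probability, we use only Doob's maximal inequality.

Several ingredients are classical. Error contrasts go back to Patterson and Thompson (1971), and Rukhin (2013) uses their diagonal form in the model with a common mean. The weighted-mean equation is the familiar scoring iteration. The independence of the BLUP error from the contrasts underlies Kackar and Harville (1984), and Ito and Kubokawa (2018, Lemma 2) condition on the contrasts as we do, in their extension of Diao et al.\ (2014). Summation by parts combined with a maximal inequality is a standard way to handle monotone weights. Our contribution is their use in (i) and (ii), which makes a complete proof short.

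Let $h_i=x_i^\top(X^\top X)^{-1}x_i$. Fix $A\in(0,\infty)$ and a compact interval $J\subset\mathcal A\cap(0,\infty)$ with $A$ in its interior.

\medskip\noindent{\bf Regularity conditions}
\begin{description}
\item[R1] $X$ has rank $p$, and $p$ is bounded.
\item[R2] $\max_ih_i=O(m^{-1})$.
\item[R3] All $D_i$ lie in a fixed interval $[\underline D,\overline D]\subset(0,\infty)$.
\item[R4$^*$] The functions $\tilde l$ and $c^*$ are nonrandom, and $\tilde l$ is differentiable on $J$. For $f=\tilde l'$ and $f=c^*$, we have $f(A)=O(1)$ and $f(a)-f(A)=O(|a-A|+m^{-1/2})$ uniformly on $J$.
\item[R5$^*$] $\tilde l(a)-\tilde l(A)\le o(m)\log(2+a)$ uniformly on $\mathcal A$.
\end{description}
Conditions R1--R3 are contained in those of Hirose (2016). Remark \ref{cond} explains why the starred conditions cover the setting of that paper.

\section{Second-order coverage based on a weighted-mean form of the likelihood equation}

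\begin{thm}\label{main}
Under the regularity conditions, as $m\to\infty$,
\begin{equation}\label{cov}
\begin{split}
\Pr(\theta_i\in I_i^*)=1-\alpha
&+z\phi(z)\frac{g_{3i}(A)}{g_{1i}(A)}
\left\{(A+D_i)\tilde l'(A)+c^*(A)-2-\frac{(1+z^2)D_i}{4A}\right\}\\
&+O(m^{-3/2}).
\end{split}
\end{equation}
Consequently, the coverage error is $O(m^{-3/2})$ if and only if
\begin{equation}\label{adj}
\tilde l'(A)=\frac{7-z^2-4c^*(A)}{4(A+D_i)}+\frac{1+z^2}{4A}+O(m^{-1/2}).
\end{equation}
The remainder in (\ref{cov}) is uniform in $\beta$, and also in $i$ when R4$^*$ and R5$^*$ hold uniformly in $i$.
\end{thm}

Equation (\ref{adj}) is that of Theorem 1 in Hirose (2016). Appendix A contains the proof.

Two pairs solve (\ref{adj}) exactly and give the intervals proposed in that paper:
\begin{align*}
I_i^{NAS0}:&\quad \tilde L(a)=a^{(1+z^2)/4}, & c^*&=(7-z^2)/4;\\
I_i^{(c)}:&\quad \tilde L(a)=a^{(1+z^2)/4}(a+D_i)^{(7-z^2)/4}, & c^*&=0.
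\end{align*}
The non-area-specific interval $I_i^{NAS}$ equals $I_i^{NAS0}$ when the latter is shorter than the direct interval $y_i\pm z\sqrt{D_i}$, and equals $I_i^{(c)}$ otherwise. Appendix B recovers their properties, taking this data-dependent choice into account.

\begin{col}\label{nas}
Assume R1--R3.
\begin{enumerate}
\item[(a)] Each of $I_i^{NAS0}$, $I_i^{(c)}$ and $I_i^{NAS}$ has coverage $1-\alpha+O(m^{-3/2})$.
\item[(b)] The two adjusted likelihoods attain their maxima on $(0,\infty)$ if $m>p+(1+z^2)/2$ and $m>p+4$, respectively. If both inequalities hold and $h_i<1$, then $I_i^{(c)}$ and $I_i^{NAS}$ are always shorter than the direct interval.
\end{enumerate}
\end{col}

\begin{remark}\label{cond}
Hirose (2016) assumes that $\tilde l$ is five times continuously differentiable and bounded for large $m$, and that $\hat A<C_+m^\lambda$ for a small $\lambda>0$. These conditions are taken from Yoshimori and Lahiri (2014a), where the bounds are stated for the derivatives of $\tilde l$.

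Two derivatives bounded on $J$ already give R4$^*$ for $\tilde l'$. When an interval is constructed by solving (\ref{adj}) uniformly near $A$, the equation itself transfers R4$^*$ from $\tilde l'$ to $c^*$. The construction therefore needs no extra assumption on $c^*$. For the converse, some continuity of $c^*$ is unavoidable, since changing it at the single point $A$ does not change the coverage.

Condition R5$^*$ holds in each of the following cases:
\begin{enumerate}
\item[(a)] $\tilde l$ is uniformly bounded.
\item[(b)] $\tilde l'$ is uniformly bounded and $\mathcal A=(0,C_+m^\lambda)$ with $\lambda<1$.
\item[(c)] $\tilde l$ does not depend on $m$, and the maximum over $(0,\infty)$ is attained for at least one data set. Indeed, that data set gives $\tilde l(a)\le C_1-\log L_{RE}(a)\le C_2\log(2+a)$.
\end{enumerate}
Some global bound is needed for a global maximizer: a sufficiently tall bump in $\tilde l$ on $(1/m,2/m)$ would attract $\hat A$ and send the coverage of $I_i^{(c)}$ to zero. Truncating $\hat A$ at $C_+m^\lambda$ does not affect our proof, which uses $\hat A$ only on an event where $\hat A\in J$.
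\end{remark}

\begin{remark}
For $c^*=-g_{2i}/g_{3i}$, formula (\ref{cov}) agrees with Theorem 1 of Yoshimori and Lahiri (2014a). For $c^*=0$, it agrees with (4.6) of Sen et al.\ (2025). The appendix of the 2016 preprint displays $2D_i/A$ in place of $2+(1+z^2)D_i/(4A)$. It is the latter expression that yields the theorem stated there.
\end{remark}

\section{Conclusion and Discussion}

We have derived Hirose's equation directly from the model. Everything needed about the variance estimator follows from the identity (\ref{score}), the bound (\ref{sup}) and the covariance relation (\ref{key}) below. Two derivatives of the adjustment factor suffice in place of five, and no bound on $\hat A$ is assumed.

The leverage condition R2 enters only in the last step, where the constants are rewritten. The intermediate expansion (\ref{general}) therefore remains valid for an area whose leverage does not tend to zero. As in the original theorem, $A>0$ is fixed, and no uniformity is claimed as $A\to0$.

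\appendix
\section{Proof of Theorem \ref{main}}

Throughout, $m$ is large, and $c$ and $C$ denote positive constants that do not depend on $m$, $a$ or the data.

\subsection{Independent coordinates}

Let $n=m-p$. Choose an $m\times n$ matrix $K$ such that
$$K^\top K=I,\qquad K^\top X=0,\qquad K^\top DK=\diag(d_1,\ldots,d_n),\qquad d_1\le\cdots\le d_n.$$
Then $d_j\in[\underline D,\overline D]$, and $w=K^\top y$ has independent coordinates $w_j\sim N(0,A+d_j)$. By invariance, $\hat A$ is a function of $w$. Moreover,
$$P_a=K\diag\{(a+d_j)^{-1}\}K^\top,$$
because both sides send $X$ to $0$ and $V_aK$ to $K$, and the columns of $X$ and $V_aK$ span $\mathbb R^m$.

Let $(k_1,\ldots,k_n)$ be row $i$ of $K$, so that $\sum_jk_j^2=1-h_i$. The definitions give $g_{1i}(a)+g_{2i}(a)=D_i-D_i^2(P_a)_{ii}$. Hence
\begin{equation}\label{coord}
\hat\theta_i(a)=y_i-D_i\sum_j\frac{k_jw_j}{a+d_j},\qquad
g_{1i}(a)+g_{2i}(a)=D_i-D_i^2\sum_j\frac{k_j^2}{a+d_j}.
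\end{equation}

\subsection{The estimator as a weighted mean}

The variables $\epsilon_j=w_j^2-A-d_j$ are independent, with mean zero and variance $2(A+d_j)^2$. Define
$$T(a)=\sum_j(a+d_j)^{-2},\qquad \pi_j(a)=\frac{(a+d_j)^{-2}}{T(a)},\qquad U(a)=\sum_j\pi_j(a)\epsilon_j.$$
The derivative of $\log(|V_a||X^\top V_a^{-1}X|)$ is $\tr P_a=\sum_j(a+d_j)^{-1}$, and $y^\top P_ay=\sum_jw_j^2/(a+d_j)$. Thus $l_{RE}=\log L_{RE}$ satisfies
\begin{equation}\label{score}
2l_{RE}'(a)=\sum_j\frac{w_j^2-a-d_j}{(a+d_j)^2}=T(a)\{U(a)-(a-A)\}.
\end{equation}

\paragraph{One bound for all $a$.}
Put $S_j=\epsilon_1+\cdots+\epsilon_j$ and $M=m^{-1}\max_j|S_j|$. For even $q$ we have $ES_n^q=O(m^{q/2})$, because a term in the expanded power has mean zero unless each of its indices is repeated. Doob's inequality for martingales, $\|\max_j|S_j|\|_q\le\frac q{q-1}\|S_n\|_q$, therefore gives $\|M\|_q=O(m^{-1/2})$ for every finite $q$.

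For $\nu>0$, the numbers $f_j=(a+d_j)^{-\nu}$ are nonincreasing in $j$. With $f_{n+1}=0$, summation by parts gives
$$\Big|\sum_jf_j\epsilon_j\Big|=\Big|\sum_j(f_j-f_{j+1})S_j\Big|\le mM(a+\underline D)^{-\nu}.$$
Use this with $\nu=2,3,4$. Since $T(a)\asymp m(1+a)^{-2}$ and $|T'|+|T''|\le CT$, the quotient rule yields
\begin{equation}\label{sup}
|U(a)|+|U'(a)|+|U''(a)|\le CM\qquad\text{for all }a\ge0.
\end{equation}

\paragraph{Location of the maximum.}
Integrating (\ref{score}), and using (\ref{sup}) and $\int_0^\infty T\le Cm$, we get
$$l_{RE}(a)-l_{RE}(A)\le CmM-cm\int_A^a\frac{b-A}{(1+b)^2}\,db.$$
The integral is continuous in $a\ge0$, positive for $a\ne A$, and asymptotic to $\log a$ at infinity. So it is at least $c\log(2+a)$ outside the interior of $J$. By R5$^*$, there is then a constant $\eta>0$ such that, on the event $G=\{M\le\eta\}$, the adjusted likelihood at every such $a\in\mathcal A$ is smaller than at $A$. On $G$ the maximum is thus attained, and only in the interior of $J$. Setting the derivative to zero gives
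\begin{equation}\label{fixed}
\Delta:=\hat A-A=U(\hat A)+\frac{2\tilde l'(\hat A)}{T(\hat A)}\qquad\text{on }G.
\end{equation}
By Markov's inequality, $\Pr(G^c)$ tends to zero faster than any power of $1/m$.

\paragraph{Expansion.}
Write $R=O_*(m^{-\kappa})$ if $\|R1_G\|_q=O(m^{-\kappa})$ for every finite $q$. These orders multiply, by H\"older's inequality. Put $U_0=U(A)$, $U_1=U'(A)$ and $v=2/T(A)$.

The last term of (\ref{fixed}) is $O(m^{-1})$, so (\ref{sup}) gives first $\Delta=O_*(m^{-1/2})$ and then $\Delta=U_0+O_*(m^{-1})$. By R4$^*$, that last term is therefore $v\tilde l'(A)+O_*(m^{-3/2})$. Also $U(\hat A)=U_0+\Delta U_1+O(M\Delta^2)$ by (\ref{sup}). Hence
\begin{equation}\label{delta}
\Delta=U_0+U_0U_1+v\tilde l'(A)+O_*(m^{-3/2}).
\end{equation}
Now $E[U_0\epsilon_j]=2(A+d_j)^2\pi_j(A)=v$ is the same for every $j$. Since $\sum_j\pi_j(a)=1$ for all $a$,
\begin{equation}\label{key}
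EU_0=0,\qquad EU_0^2=v\sum_j\pi_j(A)=v,\qquad E[U_0U_1]=v\sum_j\pi_j'(A)=0.
\end{equation}

\subsection{The coverage probability}

Put
$$\gamma_\nu=D_i^2\sum_j\frac{k_j^2}{(A+d_j)^\nu},\qquad
Z_\nu=D_i\sum_j\frac{k_jw_j}{(A+d_j)^\nu},\qquad \sigma^2=D_i-\gamma_1.$$
By (\ref{coord}), $\sigma^2\ge g_{1i}(A)\ge c$. The sampling error $e_i=y_i-\theta_i$ has covariance $D_ik_j$ with $w_j$, so $Z_1=E[e_i\mid w]$. It follows that $\hat\theta_i(A)-\theta_i=e_i-Z_1$ is $N(0,\sigma^2)$ and independent of $w$.

The event $G$ and the quantities
$$r=\frac{s_i^2(\hat A)}{\sigma^2}-1,\qquad t=\frac{\hat\theta_i(\hat A)-\hat\theta_i(A)}{\sigma}$$
depend only on $w$. On $G$ we have $r>-1$, as $c^*g_{3i}=O(m^{-1})$ on $J$, and the coverage given $w$ is
\begin{equation}\label{taylor}
\begin{split}
&\Phi(z\sqrt{1+r}+t)+\Phi(z\sqrt{1+r}-t)-1\\
&\qquad=1-\alpha+z\phi(z)\Big\{r-t^2-\frac{1+z^2}4r^2\Big\}+O(|r|^3+|t|^3).
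\end{split}
\end{equation}
Near $(r,t)=(0,0)$ this is Taylor's formula. Elsewhere it holds because the left side is bounded.

We expand the two functions in (\ref{coord}) about $A$. Using $\sum_j|k_jw_j|\le\|w\|$, condition R4$^*$, and $|g_{3i}|+|g_{3i}'|=O(m^{-1})$ on $J$, we obtain
\begin{align*}
\sigma t&=\Delta Z_2-\Delta^2Z_3+O(|\Delta|^3\|w\|),\\
\sigma^2r&=\gamma_2\Delta-\gamma_3\Delta^2+c^*(A)g_{3i}(A)+O_*(m^{-3/2}).
\end{align*}
Here $Z_2$ and $Z_3$ are centered normal variables with bounded variances, and the Euclidean norm $\|w\|$ is $O_*(m^{1/2})$. So $r$ and $t$ are $O_*(m^{-1/2})$. By (\ref{delta}), up to errors $O_*(m^{-3/2})$,
\begin{equation}\label{three}
\begin{gathered}
\sigma^2r=\gamma_2\{U_0+U_0U_1+v\tilde l'(A)\}-\gamma_3U_0^2+c^*(A)g_{3i}(A),\\
\sigma^4r^2=\gamma_2^2U_0^2,\qquad \sigma^2t^2=U_0^2Z_2^2.
\end{gathered}
\end{equation}

Only the last mean is not supplied by (\ref{key}). Since $U_0$ is even in each coordinate of $w$, the cross terms of $Z_2^2$ contribute nothing to it. By independence, $E[U_0^2w_j^2]=v(A+d_j)+\pi_j(A)^2E\epsilon_j^3$, where $\pi_j(A)=O(m^{-1})$. Therefore
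$$E[U_0^2Z_2^2]=v\gamma_3+O(m^{-2}).$$

Now integrate (\ref{taylor}) over $G$. The right sides in (\ref{three}) have bounded second moments, so replacing their integrals over $G$ by their means costs $O(\Pr(G^c)^{1/2})$. The event $G^c$ itself adds at most $\Pr(G^c)$ to the coverage. Thus
\begin{equation}\label{general}
\begin{split}
\Pr(\theta_i\in I_i^*)=1-\alpha
&+\frac{z\phi(z)}{\sigma^2}\Big\{v\gamma_2\tilde l'(A)+c^*(A)g_{3i}(A)-2v\gamma_3-\frac{1+z^2}4\,\frac{v\gamma_2^2}{\sigma^2}\Big\}\\
&+O(m^{-3/2}).
\end{split}
\end{equation}

\subsection{The constants}

Let $u$ be the $i$th coordinate vector and $H=I-KK^\top$, so that $\|Hu\|^2=h_i$. Since $(D-D_iI)u=0$, the vector with entries $(d_j-D_i)k_j$ is
$$K^\top(D-D_iI)KK^\top u=-K^\top(D-D_iI)Hu.$$
Its norm is at most $\overline D\sqrt{h_i}$, so $\sum_jk_j^2|d_j-D_i|\le\overline D\sqrt{h_i}$ by the Cauchy--Schwarz inequality. Together with $\sum_jk_j^2=1-h_i$ and R2, this gives, uniformly in $i$,
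$$\sum_jk_j^2(A+d_j)^{-\nu}=(A+D_i)^{-\nu}+O(m^{-1/2}),\qquad \nu=1,2,3.$$
The columns of $K$ are unit vectors, so summing the case $\nu=2$ over all rows gives $T(A)=\tr V_A^{-2}+O(m^{1/2})$. Hence, up to factors $1+O(m^{-1/2})$,
$$\sigma^2=g_{1i}(A),\qquad v\gamma_3=g_{3i}(A),\qquad v\gamma_2=(A+D_i)g_{3i}(A),\qquad
\frac{v\gamma_2^2}{\sigma^2}=\frac{D_i}{A}g_{3i}(A).$$
Substitution in (\ref{general}) proves (\ref{cov}). Finally, $g_{3i}(A)/g_{1i}(A)\asymp m^{-1}$, and the expression in braces in (\ref{cov}) equals
$$(A+D_i)\Big\{\tilde l'(A)-\frac{7-z^2-4c^*(A)}{4(A+D_i)}-\frac{1+z^2}{4A}\Big\}.$$
The coverage error is therefore $O(m^{-3/2})$ exactly when (\ref{adj}) holds. \qed

\section{Proof of Corollary \ref{nas}}

(a) Both pairs satisfy R4$^*$, R5$^*$ and (\ref{adj}), so Theorem \ref{main} applies to $I_i^{NAS0}$ and $I_i^{(c)}$. On $J$ we have $D_i-g_{1i}(a)\ge c$, while $g_{2i}(a)\le(a+\overline D)h_i$ and $g_{3i}(a)$ are $O(m^{-1})$. For large $m$, it follows that $I_i^{NAS}=I_i^{NAS0}$ on $G$. Their coverages differ by at most $\Pr(G^c)$.

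(b) For fixed data, $L_{RE}$ is positive and continuous on $[0,\infty)$, and it is $O(a^{-(m-p)/2})$ at infinity. The two factors vanish at zero and grow like $a^{(1+z^2)/4}$ and $a^2$. Under the stated inequalities, each adjusted likelihood tends to zero at both ends of $(0,\infty)$ and so attains its maximum. If $h_i<1$, some $k_j$ is nonzero, and (\ref{coord}) gives $g_{1i}+g_{2i}<D_i$. This proves the length assertion for $I_i^{(c)}$, and hence for $I_i^{NAS}$. \qed

\end{document}
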